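\documentclass{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pred}{\mathcal{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dif}{\,\mathrm{d}}

\begin{document}

\title{Predictable sets, unique continuation and polynomials\\ in RKHSs of anisotropic kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A function in the reproducing kernel Hilbert space of a translation-invariant kernel is observed on a convex set. We determine exactly where it can be recovered. Under a weak regularity assumption on the spectral density, which need not be radial or monotone, the answer is the intersection of the supporting half-spaces whose normals lie in a closed set $\Lambda$ defined by a relaxed logarithmic integral. Unique continuation holds if and only if $\Lambda$ is empty, and the space contains polynomials on bounded domains if and only if $\Lambda$ spans $\R^d$. For smooth subexponential densities we compute $\Lambda$ by a martingale test. The convergence of logarithmic integrals along lines does not determine it.
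\end{abstract}

\section{Introduction}

A point is predictable from a set if the values of a function on the set leave no freedom for its value at the point. Let $H(\R^d)$ be the reproducing kernel Hilbert space (RKHS) of a continuous kernel $K(x,x')=\Phi(x-x')$, and let $(x_i)_{i=1}^\infty$ be a dense sequence in a closed set $D\subseteq\R^d$. The worst-case error, or kriging standard deviation,
\[
\err_n(x)=\sup\{|f(x)| : \|f\|_{H(\R^d)}\le 1,\ f(x_1)=\dots=f(x_n)=0\},
\]
is the distance from $K(\cdot,x)$ to the span of $K(\cdot,x_1),\dots,K(\cdot,x_n)$. Hence the \emph{predictable set}
\begin{equation}\label{eq:pred}
\Pred(D)=\{x:\err_n(x)\to0\}=\{x: f(x)=0\text{ for all }f\in H(\R^d)\text{ with }f|_D=0\}
\end{equation}
is closed and does not depend on the sequence.

The kernel literature has concentrated on two extreme cases. One is the no-empty-ball property $\Pred(D)=D$ of Vazquez and Bect~\cite{VB}. The other is unique continuation, which means that $\Pred(D)=\R^d$ for every ball $D$ and is typical of analytic kernels~\cite{KO,Yarotsky}. Karvonen~\cite{Karvonen} related both to the decay of the spectral density $e^{-\omega}$. If $\omega$ has a radial Lipschitz majorant with a convergent logarithmic integral, the radial Beurling--Malliavin theorem~\cite{Bergman,Vasilyev} supplies bump functions, so that $\Pred(D)=D$, and the RKHS on a bounded domain contains all polynomials. If $\omega$ grows at least linearly, unique continuation holds and there are no non-zero polynomials. Dette and Zhigljavsky~\cite{DZ} exclude polynomials through determinacy of a moment problem. These are sufficient conditions. They leave open what happens in between, in particular for kernels that are rough in some directions and smooth in others.

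In this article we compute $\Pred(D)$ for every convex body $D$ and deduce necessary and sufficient conditions for unique continuation and for the inclusion of polynomials. The answer has the same form as the sharp version of Holmgren's theorem for differential equations with constant coefficients~\cite[Theorem~8.6.8]{HormanderI}: zeros spread until they meet a characteristic hyperplane. The problem is to find out what ``characteristic'' means for a kernel. For $d=1$ and Lipschitz $\omega$, the gap theorem of Levinson and de~Branges~\cite{Levinson}, \cite[Theorem~63]{deBranges} shows that unique continuation holds exactly when
\begin{equation}\label{eq:line}
\frac1\pi\int_\R\frac{\omega(t\theta)}{1+t^2}\dif t
\end{equation}
diverges for $\theta=1$. One might therefore expect the characteristic directions to be those $\theta$ for which \eqref{eq:line} converges, together with their limits. This is false. There is a kernel for which \eqref{eq:line} diverges in every direction and yet every direction is characteristic.

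The closest multivariate results that we know of are sufficient conditions for continuation: the radial Levinson theorem (see~\cite{BR}) and H\"ormander's quasianalytic version of Holmgren's theorem~\cite{Hormander93}, which needs decay throughout a cone. The multiplier theorems in~\cite{Bergman,Cohen,Vasilyev,Wei} concern the different question of compact support.

\section{Results}

We call a continuous even function $\omega\colon\R^d\to[0,\infty)$ a \emph{weight} if, for some integer $\kappa\ge2$,
\begin{equation}\label{eq:moderate}
\omega(\xi+\eta)\le\kappa\big(1+\omega(\xi)+|\eta|^\kappa\big)\qquad\text{for all }\xi,\eta\in\R^d.
\end{equation}
We assume that $K$ has an integrable spectral density $\F\Phi=c\,e^{-\omega}$, where $c>0$ and $\omega$ is a weight. Then $H(\R^d)$ consists of the real continuous $f\in L^2(\R^d)$ with $\int|\F f|^2e^{\omega}\dif\xi<\infty$, and $H(\Omega)$ consists of their restrictions to $\Omega$.

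Lipschitz functions and their powers satisfy \eqref{eq:moderate}, so the Mat\'ern, Gevrey, inverse quadratic and Gaussian kernels of~\cite{Karvonen} are covered. The class of kernels is closed under sums, tensor products and invertible linear changes of variables. By Jensen's inequality it is also closed under multiplication by any non-zero continuous translation-invariant kernel. Some assumption is needed, since the predictable sets of a periodic kernel are periodic.

Let $\Sph$ be the unit sphere. A \emph{curve} is a function
\[
\gamma(t)=\sum_k v_k\cot\pi(t_k-t),\qquad t\in\R/\mathbb Z,
\]
with finitely many (possibly no) distinct poles $t_k$ and non-zero $v_k\in\R^d$. Its \emph{direction measure} is $\sum_k|v_k|\,\delta_{v_k/|v_k|}$. A curve with one pole and $v_1=\theta$ is a straight line, and then $\int_0^1\omega(\gamma(t))\dif t$ equals \eqref{eq:line}.

A finite measure $\sigma$ on $\Sph$ is \emph{admissible} if it is the weak limit of the direction measures of curves $\gamma_n$ such that
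\begin{equation}\label{eq:admissible}
\sup_{n\ge1}\int_0^1\min\{\omega(\gamma_n(t)),n\}\dif t<\infty .
\end{equation}
Note that \eqref{eq:admissible} passes to subsequences. Write $b_\sigma=\int\theta\dif\sigma(\theta)$. A direction $\theta\in\Sph$ is \emph{characteristic} if for every $\varepsilon\in(0,1)$ there is an admissible $\sigma$ with
\begin{equation}\label{eq:char}
\theta\cdot b_\sigma>(1-\varepsilon)\,\sigma(\Sph).
\end{equation}
In words, the logarithmic integral stays bounded along curves whose asymptotes point mostly in the direction $\theta$. The set $\Lambda=\Lambda(\omega)$ of characteristic directions is closed and symmetric, and it contains every $\theta$ for which \eqref{eq:line} converges. Moreover,
\begin{equation}\label{eq:monotone}
\Lambda(\omega)\subseteq\Lambda(\omega')\quad\text{if}\quad\omega'\le C(1+\omega).
\end{equation}

A convex body is a compact convex set $D$ with non-empty interior. Its support function is $h_D(y)=\max_{x\in D}x\cdot y$.

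\begin{theorem}[Holmgren for kernels]\label{thm:main}
Let $d\ge1$. For every convex body $D\subset\R^d$,
\[
\Pred(D)=\{x\in\R^d : x\cdot\theta\le h_D(\theta)\text{ for all }\theta\in\Lambda\}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofs}.
\end{proof}

In particular, $\Pred(D)$ is convex and $\Pred(\lambda D)=\lambda\Pred(D)$ for $\lambda>0$, although the RKHS need not be invariant under dilations.

\begin{theorem}[Unique continuation and polynomials]\label{thm:poly}
Let $d\ge1$.
\begin{enumerate}
\item[(i)] If $\Lambda=\emptyset$, then only the zero function in $H(\R^d)$ vanishes on a non-empty open set. If $\Lambda\ne\emptyset$, then for every bounded set some non-zero function in $H(\R^d)$ vanishes on it.
\item[(ii)] Let $\Omega$ be bounded with non-empty interior. If $\Lambda$ spans $\R^d$, then $H(\Omega)$ contains all polynomials. Otherwise it contains no non-zero polynomial.
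\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofs}.
\end{proof}

Thus convergence of \eqref{eq:line} in $d$ linearly independent directions is enough for the inclusion of all polynomials, even if the density has Gaussian decay in every other direction.

For smooth weights of slightly sublinear growth there is a real-variable test. Split the logarithmic integral into the positively homogeneous functions
\[
a_j(y)=|y|\int_{2^j}^{2^{j+1}}\frac{\omega(ty/|y|)}{t^2}\dif t,\qquad a_j(0)=0,\qquad j\ge1 .
\]
The integral \eqref{eq:line} converges exactly when $\sum_ja_j(\theta)<\infty$. The test allows the direction to change with $j$, provided that it does so as a martingale.

\begin{theorem}[Martingale test]\label{thm:mart}
Let $d\ge2$, and let $\omega\in C^2(\R^d)$ be a weight such that, for some $\delta\in(0,1]$,
\begin{equation}\label{eq:smooth}
|\nabla^k\omega(\xi)|\le C|\xi|^{1-k}(\log|\xi|)^{-\delta}\qquad\text{for }k=0,1,2\text{ and }|\xi|\ge2 .
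\end{equation}
Then $\theta\in\Lambda$ if and only if for every $\varepsilon\in(0,1)$ there is a martingale $(Y_j)_{j\ge1}$ in the closed unit ball of $\R^d$ with
\begin{equation}\label{eq:mart}
\theta\cdot\E Y_1>1-\varepsilon\qquad\text{and}\qquad\sum_{j=1}^\infty\E\,a_j(Y_j)<\infty .
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofs}. Integrability of $e^{-\omega}$ is not used.
\end{proof}

For a non-convex compact set $D$, Theorem~\ref{thm:main} gives only bounds on $\Pred(D)$, through the convex subsets and the convex hull of $D$. We therefore do not characterise the no-empty-ball property itself.

\section{Examples}

The first two examples have the characteristic set that \eqref{eq:line} suggests. The third does not.

\subsection{Kernels that are rough in a cone}

Let $d\ge2$, let $\Lambda_0\subseteq\Sph$ be closed and symmetric, and let $Z=\{0\}\cup\R\Lambda_0$. Suppose that \eqref{eq:line} converges for all $\theta\in\Lambda_0$ and that
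\[
\operatorname{dist}(\xi,Z)\le C\,(1+\omega(\xi))\log|\xi|\qquad\text{for }|\xi|\ge2 .
\]
Then $\Lambda=\Lambda_0$. To see this, let $\theta\notin\Lambda_0$. Choose an even, positively homogeneous $\psi\ge0$, smooth away from the origin, that vanishes near $\Lambda_0$ and is positive at $\theta$. Let $\omega'$ be a smooth weight equal to $\psi(\xi)/\log|\xi|$ for $|\xi|\ge2$. For this weight $a_j=\psi\log(1+1/j)$. If the series in \eqref{eq:mart} converges, then $Y_\infty=\lim Y_j$ satisfies $\psi(Y_\infty)=0$ almost surely, so $\theta\cdot\E Y_1$ is bounded away from $1$. Hence $\theta\notin\Lambda(\omega')$, and \eqref{eq:monotone} gives $\theta\notin\Lambda(\omega)$.

The weights $\operatorname{dist}(\xi,Z)+(1+|\xi|)^{1/2}$ show that every closed symmetric set occurs as $\Lambda$.

For a concrete case, let $G$ be a univariate Gaussian, let $M$ be a univariate Mat\'ern function, and put
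\[
\Phi(s,t)=G(s)M(t)+M(s)G(t).
\]
Then $\Lambda=\{(\pm1,0),(0,\pm1)\}$, so the predictable set of a convex body is its bounding rectangle. A function that vanishes on a diagonal half-plane is therefore zero, and there are no bump functions. Nevertheless, the RKHS on a bounded domain contains every polynomial, whereas the RKHS of either summand contains no non-zero polynomial.

\subsection{A drifting valley}

In the remaining examples $d=2$ and
\begin{equation}\label{eq:shells}
\omega(\xi)=(1+|\xi|^2)^{1/4}+\sum_{j=1}^\infty\frac1j\,\beta(2^{-j}|\xi|)\,\psi_j(\xi).
\end{equation}
Here $\beta\ge0$ is smooth and supported in $(1,2)$, with $\int\beta(t)t^{-1}\dif t=1$. The $\psi_j\ge0$ are even, positively homogeneous and bounded in $C^2(\Sph)$. Then \eqref{eq:smooth} holds and $a_j(y)=\psi_j(y)/j+O(2^{-j/2}|y|)$.

Take $\psi_j(\xi)=(\xi_2-s_j\xi_1)^2/|\xi|$, where $s_j\to0$. A martingale in the unit disc with mean $y$ satisfies $\E\psi_j(Y_j)\ge(y_2-s_jy_1)^2$. It follows that
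\[
\Lambda=\emptyset\ \text{ if }\ \sum_j\frac{s_j^2}{j}=\infty,\qquad\text{and}\qquad\Lambda=\{(\pm1,0)\}\ \text{ otherwise}.
\]
Thus unique continuation can hold even though the density decays only like $\exp(-|\xi|^{1/2})$ along long segments in every cone around the first axis.

\subsection{Branching valleys}

Divide each side of the square $[-1,1]^2$ into $2^k$ equal segments, called the segments of generation $k$. Choose $\Psi_k\ge0$, even, positively homogeneous and of norm at most one in $C^2(\Sph)$, that vanishes exactly on the rays through the midpoints of these segments. Different generations have different midpoints. So there is a decreasing sequence $c_k>0$ with $\Psi_k+\Psi_{k+1}\ge c_k$ on $\Sph$. Split the positive integers into consecutive intervals $I_k$ with $\sum_{j\in I_k}1/j\ge1/c_k$, and set $\psi_j=\Psi_k$ for $j\in I_k$ in \eqref{eq:shells}.

Since $\Psi_k/c_k+\Psi_{k+1}/c_{k+1}\ge1$ on $\Sph$, the integral \eqref{eq:line} diverges for every $\theta$. As $\omega$ is Lipschitz, the same holds on every affine line. The argument of~\cite[Theorem~2.1]{Karvonen}, applied to $\F f$ on parallel lines, shows that no non-zero $f\in H(\R^2)$ vanishes on a half-plane.

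On the other hand, fix $\theta$ and a segment of generation $k_0$ that meets the ray through $\theta$. Let $\Theta$ be uniformly distributed on this segment. For $j\in I_k$, let $Y_j$ be the midpoint of the segment of generation $\max\{k,k_0\}$ that contains $\Theta$. This is a martingale, and $\psi_j(Y_j)=0$ for all large $j$. After division by $\max|\Theta|$ it lies in the unit disc, and its mean tends to $\theta$ as $k_0\to\infty$. Hence $\Lambda=\Sph$. For this kernel $\Pred(D)=D$ for every convex body $D$, and $H(D)$ contains all polynomials.

\section{Proofs}\label{sec:proofs}

We write $z=\xi+\ii y\in\C^d$ and $e_x(z)=e^{-\ii x\cdot z}$, and we abbreviate plurisubharmonic to psh. A \emph{$D$-sum} is a finite linear combination of the functions $e_x$ with $x\in D$. Let $\|F\|_\omega^2=\int_{\R^d}|F|^2e^{-\omega}\dif\xi$. Up to a constant factor, the RKHS norm of $\sum c_iK(\cdot,x_i)$ is $\|\sum c_ie_{x_i}\|_\omega$.

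Most of the work goes into the following proposition. Its proof uses the duality between psh minorants and Jensen measures, which is familiar from other problems on weighted entire functions~\cite{Khabibullin}.

\begin{proposition}\label{prop:dual}
Let $D$ be a convex body. Then $p\in\Pred(D)$ if and only if
\begin{equation}\label{eq:dual}
p\cdot b_\sigma\le\int h_D\dif\sigma\qquad\text{for every admissible }\sigma .
\end{equation}
\end{proposition}

Condition \eqref{eq:dual} is unchanged when a map $x\mapsto\lambda x+x_0$ with $\lambda>0$ is applied to both $p$ and $D$.

A curve $\gamma$ extends to the unit disc as the holomorphic map
\begin{equation}\label{eq:Gamma}
\Gamma(\zeta)=\ii\sum_kv_k\frac{\zeta_k+\zeta}{\zeta_k-\zeta},\qquad\zeta_k=e^{2\pi\ii t_k}.
\end{equation}
We have $\Gamma(e^{2\pi\ii t})=\gamma(t)$, $\Gamma(0)=\ii\sum v_k$ and $\operatorname{Im}\Gamma=\sum v_kP_k$, where $P_k$ is the Poisson kernel with pole $\zeta_k$ and $P_k(0)=1$.

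\begin{lemma}\label{lem:jensen}
Let $\sigma$ be admissible. There is a probability measure $\mu$ on $\R^d$ with $\int\omega\dif\mu<\infty$ such that, for every convex body $D$, every $D$-sum $F$ and every $\xi\in\R^d$,
\begin{align}
\log|F(\xi+\ii b_\sigma)|&\le\int h_D\dif\sigma+\int\log|F(\xi+\eta)|\dif\mu(\eta),\label{eq:jensen}\\
|F(\xi+\ii b_\sigma)|^2&\le C e^{\kappa|\xi|^\kappa}\int|F(\xi+\eta)|^2e^{-\omega(\xi+\eta)}\dif\mu(\eta).\label{eq:jensen2}
\end{align}
The constant $C$ does not depend on $F$ or $\xi$.
\end{lemma}

\begin{proof}
We have $\log|F(z)|\le h_D(y)+O(1)$, and $h_D$ is sublinear. So for any curve the subharmonic function $\log|F(\xi+\Gamma)|-\sum h_D(v_k)P_k$ is bounded above in the disc. By Fatou's lemma,
\[
\log\Big|F\Big(\xi+\ii\sum v_k\Big)\Big|\le\sum h_D(v_k)+\int_0^1\log|F(\xi+\gamma(t))|\dif t .
\]
Apply this to the curves $\gamma_n$ in \eqref{eq:admissible}. Kolmogorov's inequality for conjugate functions~\cite{Koosis} gives $\int_0^1|\gamma|^{1/2}\dif t\le C(\sum|v_k|)^{1/2}$. Hence the distributions of the $\gamma_n$ are tight, and a subsequence converges weakly to a probability measure $\mu$. By \eqref{eq:admissible}, $\int\min\{\omega,N\}\dif\mu$ is bounded in $N$, so $\omega\in L^1(\mu)$. Since $\log|F|$ is upper semicontinuous and bounded above on $\R^d$, we obtain \eqref{eq:jensen} in the limit.

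For \eqref{eq:jensen2}, write $2\log|F|=\omega+\log(|F|^2e^{-\omega})$ under the integral. Use \eqref{eq:moderate} on the first term and concavity of the logarithm on the second.
\end{proof}

For the converse we need two results from several complex variables. The first is from~\cite{Poletsky}; see also~\cite{BS}. The second is~\cite[Theorem~4.4.2]{HormanderSCV}. It is used to pass from psh functions to band-limited ones, as in Cohen's work~\cite{Cohen}, which follows an idea of Bourgain.

\begin{theorem}[Poletsky]
If $\varphi\colon\C^d\to[0,\infty)$ is upper semicontinuous, then
\[
u(z)=\inf_\Gamma\int_0^1\varphi\big(\Gamma(e^{2\pi\ii t})\big)\dif t
\]
is psh. The infimum is over maps $\Gamma$ into $\C^d$ that are holomorphic near the closed unit disc and satisfy $\Gamma(0)=z$.
\end{theorem}

\begin{theorem}[H\"ormander]
Let $\varphi$ be psh on $\C^d$, and let $\alpha$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\varphi}<\infty$. Then $\bar\partial w=\alpha$ has a solution with $\int|w|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\alpha|^2e^{-\varphi}$.
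\end{theorem}

It is essential in the next lemma that the bound by $\omega$ holds in a complex neighbourhood of $\R^d$ that does not shrink with $N$.

\begin{lemma}\label{lem:envelope}
Let $D$ be a convex body with $0$ in its interior, and let $p$ satisfy \eqref{eq:dual}. There is an increasing sequence of psh functions $u_N\ge0$ on $\C^d$ such that
\[
u_N(z)\le h_D(y)+N,\qquad u_N(z)\le h_D(y)+\frac{\omega(\xi)}{2\kappa}\ \text{ if }|y|<1,\qquad\lim_{N\to\infty}u_N(z)\ge p\cdot y-|p| .
\]
\end{lemma}

\begin{proof}
Let $u_N$ be given by Poletsky's theorem for the upper semicontinuous function
\[
\varphi_N(z)=h_D(y)+\begin{cases}\min\{\omega(\xi)/(2\kappa),N\}&\text{if }|y|<1,\\ N&\text{if }|y|\ge1.\end{cases}
\]
Then $0\le u_N\le\varphi_N$, and $u_N$ increases with $N$. Only the last assertion needs proof. Fix $z=\xi+\ii y$ and suppose that $\ell=\lim u_N(z)$ is finite.

For each $N$, choose a disc centred at $z$ on whose boundary the mean of $\varphi_N$ is at most $\ell+1/N$. Write its boundary values as $X(t)+\ii g(t)$. Then $\int_0^1g\dif t=y$ and $X=\xi+\mathcal Hg$, where $\mathcal Hg(t)=\mathrm{p.v.}\int_0^1g(s)\cot\pi(s-t)\dif s$. For the compact set $T=\{|g|\ge1\}$ we have
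\begin{equation}\label{eq:disc}
\int_Th_D(g)\dif t+N|T|+\frac1{2\kappa}\int_{T^c}\min\{\omega(X),N\}\dif t\le\ell+\frac1N .
\end{equation}

We now discard the part of $g$ outside $T$. Since $|g1_{T^c}|\le1$, the theorem of M.~Riesz~\cite{Koosis} bounds $\mathcal H(g1_{T^c})$ in $L^\kappa$ independently of $N$. Also $\mathcal H(g1_T)=X-\xi-\mathcal H(g1_{T^c})$. So \eqref{eq:moderate} and \eqref{eq:disc} give
\[
\int_{T^c}\min\{\omega(\mathcal H(g1_T)),N\}\dif t\le C,
\]
with $C$ independent of $N$.

Partition $T$ into finitely many Borel sets $T_k$, choose $t_k\in T_k$, and put $v_k=\int_{T_k}g\dif t$, omitting zero vectors. As the diameters of the $T_k$ tend to zero, the corresponding curves converge to $\mathcal H(g1_T)$ at every point of $T^c$. By bounded convergence and $N|T|\le\ell+1$, a fine partition gives a curve $\gamma_N$ with
\[
\int_0^1\min\{\omega(\gamma_N),N\}\dif t\le C+\ell+2,\qquad\sum h_D(v_k)\le\ell+\frac1N,\qquad\Big|\sum v_k-y\Big|\le1 .
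\]
Because $0$ is an interior point of $D$, the sums $\sum|v_k|$ are bounded in $N$. A subsequence of the direction measures therefore converges to an admissible $\sigma$ with $\int h_D\dif\sigma\le\ell$ and $|b_\sigma-y|\le1$. Now \eqref{eq:dual} gives $p\cdot y\le\ell+|p|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Let $p\in\Pred(D)$, let $\sigma$ be admissible, and take $\mu$ from Lemma~\ref{lem:jensen}. There are $D$-sums $F_j$ such that $G_j=F_j-e_p$ satisfies $\|G_j\|_\omega\to0$. The functions
\[
I_j(\xi)=\int|G_j(\xi+\eta)|^2e^{-\omega(\xi+\eta)}\dif\mu(\eta)
\]
have integral $\|G_j\|_\omega^2$. After passing to a subsequence, we may fix $\xi$ with $I_j(\xi)\to0$. Inequality \eqref{eq:jensen2}, for the convex hull of $D\cup\{p\}$, gives $G_j(\xi+\ii b_\sigma)\to0$. Hence $\log|F_j(\xi+\ii b_\sigma)|\to p\cdot b_\sigma$.

For every $s>0$ we have, on $\R^d$,
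\[
\log|F_j|\le\log(1+|G_j|)\le\log(1+se^{\omega/2})+s^{-1}|G_j|e^{-\omega/2}.
\]
Insert this in \eqref{eq:jensen} for $F_j$ and let $j\to\infty$. This gives
\[
p\cdot b_\sigma\le\int h_D\dif\sigma+\int\log\big(1+se^{\omega(\xi+\eta)/2}\big)\dif\mu(\eta).
\]
Since $\omega(\xi+\cdot)\in L^1(\mu)$, the last integral tends to zero with $s$. This proves \eqref{eq:dual}.

Conversely, assume \eqref{eq:dual}, and let $f\in H(\R^d)$ vanish on $D$. We must show that $f(p)=0$. After a translation, $0$ is an interior point of $D$. By replacing $(D,p)$ with $(\lambda D,\lambda p)$ and letting $\lambda\uparrow1$, we may assume that $f$ vanishes near $D$. By convolving $f$ with a smooth compactly supported approximate identity and using the Cauchy--Schwarz inequality, we may also assume that
\begin{equation}\label{eq:fdecay}
\int_{\R^d}|\F f(\xi)|\,e^{\omega(\xi)/2}(1+|\xi|)^k\dif\xi<\infty\qquad\text{for every }k .
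\end{equation}

Let $\chi\in C_c^\infty(\C^d)$ equal $1$ on the unit ball, and put $\chi_R(z)=\chi(z/R)$ for $R\ge1$. Lemma~\ref{lem:envelope} and dominated convergence give
\[
\lim_{N\to\infty}\int_{\C^d}\frac{|e_p\bar\partial\chi_R|^2e^{-2u_N}}{(1+|z|^2)^{d}}\le e^{2|p|}\int_{\C^d}\frac{|\bar\partial\chi_R|^2}{(1+|z|^2)^{d}}\le\frac{C}{R^{2}} .
\]
For a large enough $N=N(R)$, H\"ormander's theorem therefore gives $w$ such that $F_R=\chi_Re_p-w$ is entire and
\[
\int_{\C^d}|w|^2e^{-2u_N}(1+|z|^2)^{-d-2}\le2CR^{-2}.
\]
Apply the mean value inequality on balls of radius $1/2$, together with the two upper bounds on $u_N$. We obtain
\begin{align*}
|F_R(z)|&\le C_R(1+|z|)^{d+2}e^{h_D(y)}&&\text{on }\C^d,\\
|F_R(\xi)|&\le C(1+|\xi|)^{d+2}e^{\omega(\xi)/2}&&\text{on }\R^d,\\
|F_R(\xi)-e_p(\xi)|&\le CR^{-1}(1+|\xi|)^{d+2}e^{\omega(\xi)/2}&&\text{for }|\xi|\le R-1,
\end{align*}
where only $C_R$ depends on $R$. By the first bound and the Paley--Wiener--Schwartz theorem~\cite[Theorem~7.3.1]{HormanderI}, $F_R$ is the Fourier--Laplace transform of a distribution supported in $D$. This distribution annihilates $f$, so $\int\F f(\xi)F_R(-\xi)\dif\xi=0$. The other two bounds and \eqref{eq:fdecay} allow us to let $R\to\infty$. The result is $\int\F f(\xi)e^{\ii p\cdot\xi}\dif\xi=0$, that is, $f(p)=0$.
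\end{proof}

To pass from measures to single directions, we combine the dilation invariance of \eqref{eq:dual} with the fact that predicting twice gives nothing new.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p\in\Pred(D)$ and $\theta\in\Lambda$. The measures $\sigma/\sigma(\Sph)$ in \eqref{eq:char} converge weakly to $\delta_\theta$ as $\varepsilon\to0$. So \eqref{eq:dual} gives $p\cdot\theta\le h_D(\theta)$.

For the other inclusion, put $Q=\Pred(D)$. By Proposition~\ref{prop:dual} this set is closed and convex, and it contains $D$. It is therefore the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique~\cite[Theorem~18.8]{Rockafellar}. Let $x_0$ be such a point, with outer unit normal $\theta$. Since $h_D(\theta)\le x_0\cdot\theta$, it suffices to prove that $\theta\in\Lambda$.

As $\lambda\to\infty$, the sets $\lambda(\operatorname{int}Q-x_0)$ increase to the open half-space $\{x\cdot\theta<0\}$. Let $B$ be the closed unit ball, and let $1<s<(1-\varepsilon)^{-1}$. By compactness, $D'=x_0+\lambda^{-1}(B-s\theta)$ lies in $Q$ for some $\lambda$. Every function in $H(\R^d)$ that vanishes on $D$ vanishes on $D'$, so $\Pred(D')\subseteq Q$ by \eqref{eq:pred}. The invariance of \eqref{eq:dual} now gives
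\[
\Pred(B)-s\theta\subseteq\lambda(Q-x_0)\subseteq\{x\cdot\theta\le0\}.
\]
Hence $(1-\varepsilon)^{-1}\theta\notin\Pred(B)$. By Proposition~\ref{prop:dual}, some admissible $\sigma$ satisfies \eqref{eq:char}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Part (i) is Theorem~\ref{thm:main} applied to balls.

For Part (ii), suppose first that $\Lambda$ does not span $\R^d$. As in~\cite{Karvonen}, we play continuation against decay at infinity. Let $f\in H(\R^d)$ agree on a ball with a polynomial of degree less than $r$. Choose a short vector $v\ne0$ orthogonal to $\Lambda$. The $r$th difference of $f$ with step $v$ belongs to $H(\R^d)$ and vanishes on a smaller concentric ball $D$. By Theorem~\ref{thm:main} it vanishes on $D+\R v$. For $x\in D$, the sequence $f(x+lv)$, $l\in\mathbb Z$, is therefore a polynomial in $l$. It tends to zero because $\F f$ is integrable. So $f$ vanishes on $D$, and the polynomial is zero.

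Suppose next that $\Lambda$ spans $\R^d$, and let $D$ be a ball containing $\Omega$. By \eqref{eq:char} and the evenness of $\omega$, there is a basis $b_1,\dots,b_d$ such that each of $\pm b_1,\dots,\pm b_d$ equals $b_\sigma$ for an admissible $\sigma$. For a $D$-sum $F$, put $G(z)=F(z)\exp(-(z\cdot z)^\kappa)$. For bounded $y$ we have $|G(z)|^2\le C|F(z)|^2e^{-\kappa|\xi|^\kappa}$. Integrating \eqref{eq:jensen2} gives
\[
\int_{\R^d}|G(\xi+\ii y)|^2\dif\xi\le C\|F\|_\omega^2\qquad\text{for }y=\pm b_1,\dots,\pm b_d .
\]
By Plancherel's theorem the left-hand side is convex in $y$. The bound therefore holds on the convex hull of these points, which is a neighbourhood of the origin. Cauchy's estimates give $|\partial^\alpha F(0)|\le C_\alpha\|F\|_\omega$ for every multi-index $\alpha$. Equivalently,
\[
\Big|\sum c_ix_i^\alpha\Big|^2\le C_\alpha'\sum_{i,j}c_ic_jK(x_i,x_j)\qquad\text{for all }x_i\in D\text{ and }c_i\in\R .
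\]
This says that $x\mapsto x^\alpha$ belongs to $H(D)$~\cite[Theorem~3.11]{PR}, and hence to $H(\Omega)$.
\end{proof}

It remains to prove Theorem~\ref{thm:mart}, so assume \eqref{eq:smooth} and $d\ge2$. The restriction of $a_j$ to $\Sph$ has $C^2$ norm $O(j^{-\delta})$. Consequently
\begin{equation}\label{eq:semiconvex}
a_j(y)+Cj^{-\delta}|y|\quad\text{is convex.}
\end{equation}
We group the dyadic shells into blocks that are long but carry little curvature. Put
\[
n_m=\lceil m^{1+\delta/2}\rceil,\qquad R_m=2^{n_m},\qquad q_m=\frac{R_m}{R_{m+1}},\qquad\varepsilon_m=\sum_{j=n_m-1}^{n_{m+1}}j^{-\delta}.
\]
Since $n_{m+1}-n_m$ is of order $m^{\delta/2}$, we have $\sum\sqrt{q_m}<\infty$ and $\varepsilon_m\to0$. From now on $m$ is large.

Let $\omega_m=\chi_m\omega$. Here $\chi_m$ is a radial cutoff with values in $[0,1]$ that equals $1$ for $R_m\le|\xi|\le R_{m+1}$, is supported in $R_m/2\le|\xi|\le2R_{m+1}$, and satisfies $|\nabla^k\chi_m|\le C|\xi|^{-k}$ for $k=1,2$. Then $\sum\omega_m\le2\omega$, and $\omega_m$ has Lipschitz constant at most $1/4$. Define
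\[
E_m(z)=\frac1\pi\int_\R\frac{\omega_m(\xi+ty)}{1+t^2}\dif t,\qquad A_m(y)=\frac1\pi\int_\R\frac{\omega_m(ty)}{t^2}\dif t .
\]
Then $E_m=\omega_m$ on $\R^d$, $E_m(\ii y)\le A_m(y)$, and
\begin{equation}\label{eq:Am}
\sum_{j=n_m}^{n_{m+1}-1}a_j(y)\le\frac\pi2A_m(y)\le\sum_{j=n_m-1}^{n_{m+1}}a_j(y)\le C\varepsilon_m|y| .
\end{equation}
The extension $E_m$ and the formula for its Levi matrix used below are due to Cohen~\cite[Section~3]{Cohen}.

\begin{lemma}\label{lem:blocks}
There is a constant $C_0$ such that, for all large $m$:
\begin{enumerate}
\item[(a)] both functions $C_0\varepsilon_m|y|\pm E_m(z)$ are continuous and psh;
\item[(b)] $|E_m(z)-A_m(y)|\le C_0q_{m-1}|y|$ if $|z|\le R_{m-1}$;
\item[(c)] $E_m(z)\le C_0q_{m+1}|y|$ if $|z|\ge R_{m+2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y\ne0$ and $\theta=y/|y|$. Applying $\partial^2/\partial z_j\partial\bar z_k$ to $\omega_m(\xi+ty)$ produces the factor $(1+t^2)/4$. So the Levi matrices of $E_m$ and $|y|$ are
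\[
\frac1{4\pi|y|}\int_\R\nabla^2\omega_m(\xi+s\theta)\dif s\qquad\text{and}\qquad\frac{I-\theta\theta^{\mathsf T}}{4|y|}.
\]
The integral annihilates $\theta$. Its norm is $O(\varepsilon_m)$, because a line meets the shell $2^j\le|\xi|\le2^{j+1}$ in length $O(2^j)$, and there $|\nabla^2\omega_m|=O(2^{-j}j^{-\delta})$. This proves (a) outside $\R^d$. Since $d\ge2$, a dense set of complex lines meets $\R^d$ in at most one point, and a point is removable for continuous subharmonic functions. By continuity the submean inequality holds on all complex lines.

For (b) and (c), write
\[
E_m(z)=\frac{|y|}\pi\int_\R\frac{\omega_m(\xi+s\theta)}{s^2+|y|^2}\dif s,\qquad A_m(y)=\frac{|y|}\pi\int_\R\frac{\omega_m(s\theta)}{s^2}\dif s .
\]
In (b), both integrands vanish for $|s|\le R_m/4$, and elsewhere they differ by at most $|\xi|s^{-2}+|y|^2|s|^{-3}$. In (c), the denominator is $|z-(\xi+s\theta)|^2\ge R_{m+2}^2/4$ wherever the numerator is non-zero, and the numerator has integral $O(R_{m+1}^2)$.
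\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mart}]
Fix $\theta$ and $\varepsilon$. We show that an admissible measure with \eqref{eq:char} exists if and only if a martingale with \eqref{eq:mart} exists.

\emph{From curves to a martingale.} Let $\sigma$ satisfy \eqref{eq:char}. Let $\gamma=\gamma_n$ be one of the curves in \eqref{eq:admissible}, with $\Gamma$ as in \eqref{eq:Gamma}. Put $P=\sum|v_k|P_k$ and $M_n=P(0)$, so that $M_n\to\sigma(\Sph)>0$. Fix a large $m_0$ with $R_{m_0-1}>\sup_nM_n$.

Run a planar Brownian motion $W$ from the origin. For $m\ge m_0-1$, let $\tau_m$ be the first time at which $|W|=1$ or $|\Gamma(W)|=R_m$. Put
\[
Z_m=\Gamma(W_{\tau_m}),\qquad V_m=\operatorname{Im}Z_m,\qquad L_m=P(W_{\tau_m}).
\]
Up to time $\tau_m$ the path stays at a fixed positive distance from the poles. Hence $(V_m)$ and $(L_m)$ are martingales, with $|V_m|\le L_m$ and $\E L_m=M_n$. Either $|Z_{m+2}|=R_{m+2}$, or $Z_{m+2}$ is the value of $\gamma$ at the uniformly distributed exit point of $W$. Using (b), (a) and (c) of Lemma~\ref{lem:blocks} in turn, we get
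\begin{align*}
\E A_m(V_{m-1})&\le\E E_m(Z_{m+2})+C\big(\E|V_{m+2}|-\E|V_{m-1}|\big)+Cq_{m-1}\\
&\le\int_0^1\omega_m(\gamma(t))\dif t+C\big(\E|V_{m+2}|-\E|V_{m-1}|\big)+C(q_{m-1}+q_{m+1}).
\end{align*}
Given $m_1$, choose $n\ge m_1$ so large that $\omega\le n$ on $|\xi|\le2R_{m_1+1}$. Sum over $m_0\le m\le m_1$. The middle terms telescope, and \eqref{eq:admissible} bounds the sum of the first terms. So $\sum_{m=m_0}^{m_1}\E A_m(V_{m-1})$ is bounded independently of $m_1$.

Now change the probability measure by the density $L_{m_1}/M_n$. Under the new measure, $U_m=V_m/L_m$ for $m\le m_1$ is a martingale in the unit ball with mean $\sum v_k/M_n$. By homogeneity, the new expectation of $A_m(U_{m-1})$ is $\E A_m(V_{m-1})/M_n$. Keep $U_m$ constant after $m_1$.

The laws of these martingales live on a compact product of balls. Take a weak limit as $m_1\to\infty$. It is the law of a martingale with mean $b_\sigma/\sigma(\Sph)$ and $\sum_m\E A_m(U_{m-1})<\infty$. Put $Y_j=U_{m-1}$ for $n_m\le j<n_{m+1}$, and $Y_j=U_{m_0-1}$ for $j<n_{m_0}$. Then \eqref{eq:Am} gives \eqref{eq:mart}.

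\emph{From a martingale to curves.} Let $(Y_j)$ satisfy \eqref{eq:mart}, and put $y_0=\E Y_1$ and $U_m=Y_{n_m-1}$. By \eqref{eq:semiconvex} and \eqref{eq:Am},
\[
\frac\pi2\,\E A_m(U_m)\le\sum_{j=n_m-1}^{n_{m+1}}\E a_j(Y_j)+C\varepsilon_m\big(\E|Y_{n_{m+1}}|-\E|Y_{n_m-1}|\big).
\]
Each index lies in at most two of these ranges, so $\sum_m\E A_m(U_m)<\infty$.

Suppose that no admissible measure satisfies \eqref{eq:char}. Then $p=(1-\varepsilon)^{-1}\theta$ satisfies \eqref{eq:dual} for the unit ball, and $p\cdot y_0>1$. Let $u_N$ be given by Lemma~\ref{lem:envelope}, and put $S_m=\sqrt{R_{m-1}R_m}$. We shall prove that
\begin{equation}\label{eq:goal}
\limsup_{J\to\infty}\ \sup_N\frac{u_N(\ii S_Jy_0)}{S_J}\le1 .
\end{equation}
This contradicts $\lim_Nu_N(\ii S_Jy_0)\ge S_J\,p\cdot y_0-|p|$.

Fix $N$ and a large $J$, and let $\beta_J=3C_0\sup_{m\ge J-2}\varepsilon_m$. For $m\ge J$ define
\[
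w_m=u_N-E_{m-2}-E_{m-1}-E_m+\beta_J|y|,\qquad
\phi_m(y)=\sup_{\xi\in\R^d}\bigg[w_m(\xi+\ii y)-\frac{|\xi|^2-|y|^2}{R_m}\bigg].
\]
The expression in brackets is psh, by Lemma~\ref{lem:blocks}(a) and because $|\xi|^2-|y|^2=\operatorname{Re}(z\cdot z)$. It is bounded above for bounded $y$. The three lines theorem shows that $\phi_m$ is convex.

On $\R^d$ we have $u_N\le\omega$. Hence $w_m(\xi)$ is at most $R_{m-2}$ for $|\xi|\le R_{m-2}$, at most $0$ for $R_{m-2}\le|\xi|\le R_{m+1}$, and at most $|\xi|\le|\xi|^2/R_m$ beyond that. Thus
\begin{equation}\label{eq:phi0}
\phi_m(0)\le R_{m-2}.
\end{equation}

Next, for $|y|\le S_m$ and all $\xi$,
\[
E_{m+1}(\xi+\ii y)\le A_{m+1}(y)+C_0q_m|y|+\frac{|\xi|^2}{2R_m}.
\]
For $|\xi|\le R_m/2$ this is Lemma~\ref{lem:blocks}(b). For larger $\xi$ it follows from $E_{m+1}(\xi+\ii y)\le A_{m+1}(y)+|\xi|/4$. Since $w_m\le w_{m+1}+E_{m+1}$ and $R_{m+1}\ge2R_m$, we get
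\[
\phi_m(y)\le\phi_{m+1}(y)+A_{m+1}(y)+C_0q_m|y|+\frac{|y|^2}{R_m}\qquad\text{for }|y|\le S_m .
\]
Put $g_m(y)=\phi_m(S_my)/S_m$ for $|y|\le1$. Convexity and \eqref{eq:phi0} give $\phi_{m+1}(S_my)/S_m\le g_{m+1}(y)+R_{m-1}/S_m$. As $R_{m-1}/S_m=S_m/R_m=\sqrt{q_{m-1}}$, we arrive at
\[
g_m\le g_{m+1}+A_{m+1}+r_m,\qquad r_m=C_0q_m+2\sqrt{q_{m-1}} .
\]
Because $g_m$ is convex and $(U_m)$ is a martingale in the unit ball,
\[
\E g_m(U_m)\le\E g_m(U_{m+1})\le\E g_{m+1}(U_{m+1})+\E A_{m+1}(U_{m+1})+r_m .
\]
The bound $u_N\le|y|+N$ gives $g_m\le1+\beta_J+N/S_m+\sqrt{q_{m-1}}$. Iterating from $m=J$ and letting $m\to\infty$ therefore yields
\[
g_J(y_0)\le\E g_J(U_J)\le1+\beta_J+\sum_{m\ge J}\big(\E A_{m+1}(U_{m+1})+r_m\big).
\]
The right-hand side does not depend on $N$ and tends to $1$ as $J\to\infty$. Finally, taking $\xi=0$ in the definition of $\phi_J$ gives
\[
\frac{u_N(\ii S_Jy_0)}{S_J}\le g_J(y_0)+(A_{J-2}+A_{J-1}+A_J)(y_0),
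\]
and the last term tends to zero by \eqref{eq:Am}. This proves \eqref{eq:goal}.
\end{proof}

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{Bergman} A. Bergman. A remark on the Beurling--Malliavin theorem in several variables. arXiv:2512.07271, 2025.

\bibitem{BR} M. Bhowmik and S. K. Ray. A theorem of Levinson for Riemannian symmetric spaces of noncompact type. \emph{Int. Math. Res. Not.}, 2021.

\bibitem{deBranges} L. de Branges. \emph{Hilbert Spaces of Entire Functions}. Prentice-Hall, 1968.

\bibitem{BS} S. Bu and W. Schachermayer. Approximation of Jensen measures by image measures under holomorphic functions and applications. \emph{Trans. Amer. Math. Soc.}, 331:585--608, 1992.

\bibitem{Cohen} A. Cohen. Fractal uncertainty in higher dimensions. \emph{Ann. of Math.}, 202:265--307, 2025.

\bibitem{DZ} H. Dette and A. Zhigljavsky. Reproducing kernel Hilbert spaces, polynomials, and the classical moment problem. \emph{SIAM/ASA J. Uncertain. Quantif.}, 9:1589--1614, 2021.

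\bibitem{HormanderI} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 2nd edition, 1990.

\bibitem{HormanderSCV} L. H\"ormander. \emph{An Introduction to Complex Analysis in Several Variables}. North-Holland, 3rd edition, 1990.

\bibitem{Hormander93} L. H\"ormander. Remarks on Holmgren's uniqueness theorem. \emph{Ann. Inst. Fourier}, 43:1223--1251, 1993.

\bibitem{Karvonen} T. Karvonen. Bumps and polynomials in RKHSs of translation-invariant kernels. arXiv preprint, first version 2021.

\bibitem{KO} T. Karvonen and C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

\bibitem{Khabibullin} B. N. Khabibullin. Dual representation of superlinear functionals and its applications in function theory, I and II. \emph{Izv. Math.}, 65, 2001.

\bibitem{Koosis} P. Koosis. \emph{Introduction to $H_p$ Spaces}. Cambridge University Press, 2nd edition, 1998.

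\bibitem{Levinson} N. Levinson. \emph{Gap and Density Theorems}. American Mathematical Society, 1940.

\bibitem{PR} V. I. Paulsen and M. Raghupathi. \emph{An Introduction to the Theory of Reproducing Kernel Hilbert Spaces}. Cambridge University Press, 2016.

\bibitem{Poletsky} E. A. Poletsky. Plurisubharmonic functions as solutions of variational problems. \emph{Proc. Sympos. Pure Math.}, 52(1):163--171, 1991.

\bibitem{Rockafellar} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Vasilyev} I. Vasilyev. The Beurling and Malliavin theorem in several dimensions. \emph{Math. Ann.}, 391:6057--6072, 2025.

\bibitem{VB} E. Vazquez and J. Bect. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. \emph{J. Statist. Plann. Inference}, 140:3088--3095, 2010.

\bibitem{Wei} L. Wei. Radial Beurling--Malliavin multipliers: a characterization and sharp logarithmic criteria. arXiv:2611.35593, 2026.

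\bibitem{Yarotsky} D. Yarotsky. Examples of inconsistency in optimization by expected improvement. \emph{J. Global Optim.}, 56:1773--1790, 2013.

\end{thebibliography}

\end{document}
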